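# Optimal Learning and Tracking for Finite-Precision Partial Update Adaptive Filters with Independent Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial update LMS algorithms save power by changing few coefficients at each iteration, and they converge more slowly as a result. We determine how much of this loss is unavoidable. We consider all adaptive filters of length $N$ that choose each update from at most $K$ possibilities, with no limit on computation or on memory of earlier updates. The inputs are independent real Gaussian snapshots, the noise is Gaussian with variance $\sigma^2\ge0$, and the horizon $T$ satisfies $\ln(NT)\ll\ln K\ll N$. For white input and an isotropic Gaussian prior and drift, every such filter is slower than optimally tuned LMS by a factor of at least $(1-o(1))N/(2\ln K)$. A sign-data Max Partial Update LMS algorithm attains this factor when the noise and the drift do not exceed the initial error. For a Gaussian random-walk drift whose whitened covariance $\Theta$ has bounded condition number, the smallest average excess mean-square error over a long horizon is, to first order, the positive root of $D^2/(D+\sigma^2)=(\operatorname{tr}\Theta^{1/3})^3/(2\ln K)$. It is attained by combining stochastic and Max selection of the coefficients. The lower bounds rest on a sharp bound for the Fisher information in one update, which remains finite as the noise vanishes.

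**Keywords:** partial update LMS algorithms, Max PU-LMS, learning curve, tracking, Fisher information, lower bounds.

## 1 Introduction

Updating only $N/P$ of the $N$ coefficients of an adaptive filter lowers the power spent on each iteration. The Periodic and Sequential LMS algorithms [6] follow a fixed schedule. The Stochastic Partial Update LMS algorithm (SPU-LMS) of Godavarti and Hero [8] draws the subset at random. The Max Partial Update algorithm (Max PU-LMS) [1] selects the coefficients with the largest inputs. For a block diagonal input covariance, it was shown in [8] that SPU-LMS keeps the misadjustment of LMS and converges $P$ times more slowly. For white input, analyses based on order statistics show that Max selection loses less [17].

These results concern particular algorithms. They do not say whether a better rule, perhaps with auxiliary memory, could update few coefficients and still learn as fast as LMS. This paper answers that question for independent Gaussian snapshots, the stationary setting of [8], in the real-valued case.

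The closest lower bounds come from estimation under communication constraints [2, 3, 4]. For example, the Fisher information of a $K$-ary message is at most $2\ln K$ times the sub-Gaussian variance parameter of the score [4]. In regression the score has size $1/\sigma$. Bounds of this type therefore become void as $\sigma\to0$, and they do not capture the exponential phase of a learning curve.

For regression with negligible noise, a filter with $N^2/4$ bits of memory needs $\Omega(N\ln\ln(1/\varepsilon))$ samples to reach a small error $\varepsilon$ [15]. This was recently improved to $\Omega(N\ln(1/\varepsilon))$ for exact measurements and $O(N^2)$ bits [12, 13]. That is the order achieved by LMS itself, so it does not measure the price of partial updating. Tracking bounds under a bit budget were obtained in [10] by an entropy-power argument, which is not tight in general. The number of memory writes was studied as a resource for streaming problems in [9].

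Our contributions are as follows. The matching bounds hold for $\ln(NT)\ll\ln K\ll N$, where $K$ is the number of possible updates and $T$ is the horizon.

- We prove a lower bound on the whole learning curve of every filter, for an isotropic Gaussian prior and drift and for every noise level, including zero.
- We show that a sign-data Max PU-LMS algorithm attains the optimal rate, including its constant, when the noise and the drift do not exceed the initial error. Sign-data SPU-LMS is within a factor $\pi\ln2\approx2.18$ of the limit for its own budget.
- We determine the optimal long-horizon tracking error for any input and drift covariances whose product has bounded eigenvalue spread. The optimum is attained by updating each mode with a frequency proportional to the cube root of its drift variance.
- We prove that the current uncertainty about the weights limits the Fisher information in an update as added measurement noise would. No Gaussian or log-concave form is assumed for the posterior.

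Section 2 defines the class of filters and the new algorithm, and states the results on learning and tracking. Section 3 analyzes a single update. Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Filters with $K$ Possible Updates

For $k\ge0$ let

$$d_k=W_{opt,k}^TX_k+n_k,\qquad W_{opt,k+1}=W_{opt,k}+z_{k+1}. \tag{1}$$

Here $X_k\sim\mathcal N(0,R)$ with $R$ positive definite, $n_k\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and $z_k\sim\mathcal N(0,Q)$. All of these are real, and independent of each other and of $W_{opt,0}$. If the filter holds the weights $W_k$, its excess mean-square error (MSE) is $\xi_k=E[V_k^TRV_k]$, where $V_k=W_{opt,k}-W_k$.

**Definition 1** *At iteration $k$, a $K$-ary filter sees $(X_k,d_k)$ and its record $m_0,\dots,m_{k-1}$. It then selects, possibly at random, a symbol $m_k\in\{1,\dots,K\}$. The vector $W_k$ is an arbitrary function of $m_0,\dots,m_{k-1}$. These rules may depend on $k$, on the model parameters, and on a random seed independent of the data.*

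Any machine whose stored state has at most $K$ possible successors at each iteration is a $K$-ary filter. In particular, the coefficients to be updated may depend on the data in any way.

The class is unchanged by a linear change of coordinates. We therefore assume from now on that $R=I$ and that the whitened drift covariance $\Theta=R^{1/2}QR^{1/2}$ is diagonal. Write

$$\Theta=\frac qN A^3,\qquad q=\frac{(\operatorname{tr}\Theta^{1/3})^3}{N^2},\qquad \operatorname{tr}A=N, \tag{2}$$

with $A=I$ if $\Theta=0$. We assume $\kappa^{-1}I\le A\le\kappa I$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Norms of vectors, matrices and tensors are Euclidean.

For $0<\beta<1$ define the reference curve

$$D_0(\beta)=1,\qquad D_{k+1}(\beta)=D_k(\beta)-\frac{\beta D_k(\beta)^2}{D_k(\beta)+\sigma^2}+q. \tag{3}$$

The right side is increasing in $D_k$. For $q>0$, let $D_\infty(\beta)$ be the positive root of $\beta D^2=q(D+\sigma^2)$. The parameter $\beta$ is the speed of adaptation. For $A=I$, full-precision LMS with the best step-size sequence has $\beta$ between $1/(N+2)$ and $1/N$ (Section 4.1).

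For a horizon $T$ put

$$B=\ln(KNT),\qquad \delta=B^{-1/4}+(B/N)^{1/2},\qquad \beta_+=\frac{2B(1+C\delta)}{N^2}. \tag{4}$$

### 2.1 Analysis: Learning Curve

**Theorem 1** *Let $A=I$ and $W_{opt,0}\sim\mathcal N(0,I/N)$. If $C\le B\le cN$, then for all $\sigma,q\ge0$ every $K$-ary filter satisfies*

$$\xi_k\ge(1-5/N)\,D_k(\beta_+),\qquad 0\le k\le T.$$

*Proof:* See Appendix B.

### 2.2 Analysis: Tracking

**Theorem 2** *Let $q>0$, $T\ge N^5(1+\sigma^2/q)$ and $C\le B\le cN$. For every distribution of $W_{opt,0}$ and every $k_0\ge0$, every $K$-ary filter satisfies*

$$\frac1T\sum_{k=k_0+1}^{k_0+T}\xi_k\ge(1-C/N)\,D_\infty(\beta_+).$$

*Proof:* See Appendix B.

Since $k_0$ is arbitrary, the same bound holds for the steady-state excess MSE.

### 2.3 Analysis: The Stochastic Max PU-LMS Algorithm

Choose positive integers $M$ and $L$ with $LMA_{ii}\le N$ for all $i$. Start from $W_0=0$ and perform the following steps at iteration $k$.

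1. Using the seed, draw a set of $LM$ candidates that contains index $i$ with probability $LMA_{ii}/N$. For instance, lay half-open intervals of these lengths end to end, and keep those hit by a uniformly shifted copy of the integers.
2. Select the $M$ candidates with the largest $|x_{k,i}|$. Let $h_k$ have entries $\operatorname{sgn}x_{k,i}$ at these indices and zeros elsewhere.
3. With $\hat e_k$ a quantized version of $e_k=d_k-W_k^TX_k$, set

$$W_{k+1}=W_k+\mu_k\hat e_kAh_k. \tag{5}$$

For $A=I$ and $P=N/M$, the choice $L=P$ gives sign-data Max PU-LMS. The choice $L=1$, with the candidate set drawn from a fixed partition, gives sign-data SPU-LMS. If the original $R$ and $Q$ are diagonal, (5) changes $M$ of the original coefficients. Otherwise it is a transform-domain partial update.

Let $a$ be the expected average of the $M$ largest magnitudes among $LM$ independent standard Gaussian variables, and put

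$$\beta_-=(1-1/N)\,Ma^2/N^2. \tag{6}$$

**Theorem 3** *Let $N\ge2$. In each case below there are step sizes and a quantizer for which (5) is a $K$-ary filter with $K\le CN^2T\binom{LM}{M}2^M$ and has the stated performance.*

*(a) If $A=I$, $W_{opt,0}\sim\mathcal N(0,I/N)$ and $\sigma^2,q\le1$, then $\xi_k\le D_k(\beta_-)$ for $0\le k\le T$.*

*(b) If $q>0$, $W_{opt,0}=0$ and $T\ge\sigma^2/q$, then $\frac1T\sum_{k=1}^T\xi_k\le(1+1/T)D_\infty(\beta_-)$.*

*Proof:* See Appendix C.

**Corollary 1** *Let $N\to\infty$ with $\kappa$ fixed, $\ln(NT)=o(\ln K)$ and $\ln K=o(N)$. Then $M$ and $L$ can be chosen so that (5) is $K$-ary and*

$$\beta_\pm=(2+o(1))\frac{\ln K}{N^2}. \tag{7}$$

*In the setting of Theorem 3(a), the optimal speed is therefore given by (7). If $q>0$, $W_{opt,0}=0$ and $T\ge N^5(1+\sigma^2/q)$, then the infimum of $\frac1T\sum_{k=1}^T\xi_k$ over all $K$-ary filters is $(1+o(1))D$, where $D>0$ solves*

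$$\frac{D^2}{D+\sigma^2}=\frac{(\operatorname{tr}\Theta^{1/3})^3}{2\ln K}. \tag{8}$$

*Proof:* The claim for $\beta_+$ follows from (4). Take the largest $M\le N$ with $M\ln(2eN/M)+\ln(CN^2T)\le\ln K$, and let $L=\lfloor N/(\kappa M)\rfloor$. Since $\binom{LM}M\le(eL)^M$, the filter is $K$-ary. Also $L\to\infty$ and $M\ln L=(1-o(1))\ln K$.

Split the candidates into $M$ groups of size $L$. This shows that $a$ is at least the expected maximum of $L$ Gaussian magnitudes, which is $(1-o(1))\sqrt{2\ln L}$. The same expression with $1+o(1)$ bounds $a$ from above, by the Gaussian tail bound. This proves (7). Finally, $D_\infty(\beta')\le D_\infty(\beta)\le(\beta'/\beta)D_\infty(\beta')$ for $\beta\le\beta'$, so Theorems 2 and 3(b) give (8). □

## 3 Analysis of a Single Update

In this section we drop the time index and write $W$ for the unknown optimal weights. The matrix $A$ is as in Section 2, and $\delta$ is the function of $B$ in (4).

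**Theorem 4** *Let $W$ have a positive Schwartz density $\rho$ with score $s=\nabla\ln\rho(W)$. Suppose $J=E|s|^2<\infty$, and put $J_A=E|As|^2$. Let $X\sim\mathcal N(0,I)$ and $n\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, be independent of each other and of $W$. Let a symbol $m$ be drawn from a finite alphabet with probabilities $f_m^0(X,W^TX+n)$, where $f_m^0\ge e^{-B}$. Put $p_m(w)=\Pr(m\mid W=w)$. If $C\le B\le cN$, then*

$$E|\nabla\ln p_m(W)|^2\le\frac{2B(1+C\delta)}{\sigma^2+N^2/J_A}. \tag{9}$$

For $W\sim\mathcal N(0,(D/N)I)$ and $A=I$, the term $N^2/J_A$ equals $D$. The average over $W$ is essential. A symbol built from the sign of $d-w_0^TX$ can have Fisher information of order $|w-w_0|^{-2}$ when the noise is small. Thus (9) is an inequality of Hardy type.

The proof reveals a noisy copy of the input, as in stochastic localization [7]. We first bound the information that the symbol and this copy carry about a shift of $d$. We then convert that bound into (9).

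### 3.1 An Auxiliary Observation

Write $X=rU$, where $U$ has the uniform law $\pi_0$ on the sphere of radius $\sqrt N$, $r$ is independent of $U$, and $E r^2=1$. Define

$$f_m(U,t)=E_{r,n}\,f_m^0(rU,rt+n),\qquad \lambda=\partial_t\ln f_m(U,t)\big|_{t=U^TW}.$$

Then $e^{-B}\le f_m\le1$, and all $t$-derivatives of $f_m$ are bounded because $\sigma>0$. Differentiating the noise density gives

$$\lambda=E[\zeta\mid W,U,m],\qquad \zeta=rn/\sigma^2,\qquad E\zeta^2=1/\sigma^2. \tag{10}$$

The variable $\zeta$ has mean zero and is independent of $(W,U)$.

Put $\phi=NAU/(U^TAU)$ and $\Xi=(U,\phi)\in\mathbb R^{2N}$. We will use

$$U^T\phi=N,\quad|\Xi|\le C\sqrt N,\quad Ee^{v^T\Xi}\le e^{C|v|^2},\quad E(s^T\phi)^2\le(1+CN^{-1/2})J_A. \tag{11}$$

The first two facts are immediate. For the third, a mean-zero $1$-Lipschitz function $\psi$ on this sphere satisfies $Ee^{t\psi}\le e^{Ct^2}$ [11], and $\Xi$ is odd and $C$-Lipschitz. For the fourth, $U^TAU/N$ lies in $[\kappa^{-1},\kappa]$, has mean $1$, and has variance at most $C/N$. Combine this with $E(v^TU)^4\le3|v|^4$ and the Cauchy-Schwarz inequality. Note also that $cJ\le J_A\le CJ$.

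Let $\Gamma_\tau$ be an independent standard Brownian motion in $\mathbb R^{2N}$, and let $Y=\tau\Xi+\Gamma_\tau$. Write $E_\tau$ and $\operatorname{cov}_\tau$ for conditioning on $(W,m,Y)$. Define

$$\ell=E_\tau\lambda,\qquad g=E_\tau[U\lambda],\qquad b=E_\tau\phi,$$

$$G(\tau)=E\ell^2,\qquad F(\tau)=E|g|^2,\qquad\Phi=N^2G+NF.$$

The left side of (9) is $F(0)$. The function $G$ is the Fisher information about a shift of $U^TW$.

For any bounded function $\psi$ of $(W,m,U)$,

$$\frac d{d\tau}E|E_\tau\psi|^2=E|\operatorname{cov}_\tau(\Xi,\psi)|^2. \tag{12}$$

To verify this standard identity for scalar $\psi$, fix $(W,m)$. Let $Z_\psi(y,\tau)$ be the integral of $\psi e^{y^T\Xi-\tau|\Xi|^2/2}$ against the conditional law of $U$. Then $Y$ has density $Z_1$ relative to $\mathcal N(0,\tau I)$. The operator $\partial_\tau+\frac12\Delta_y$ annihilates $Z_1$ and $Z_\psi$, so it maps $Z_\psi^2/Z_1$ to $Z_1|\nabla_y(Z_\psi/Z_1)|^2$. Since $\nabla_y(Z_\psi/Z_1)=\operatorname{cov}_\tau(\Xi,\psi)$, integration gives (12). In particular, $F$ and $G$ are continuously differentiable and nondecreasing.

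### 3.2 Bounds Independent of the Noise

The first bound is crude, but it does not involve $\sigma$.

**Lemma 1** *For $N\ge9$ and $0<\tau\le1$,*

$$E[N^2\ell^2+N|g|^2\mid Y]\le CN^5e^{2B}e^{C|Y|/\sqrt N}J.$$

*Consequently $\Phi(\tau)\le CN^5e^{2B}J$.*

*Proof:* See Appendix A.

**Lemma 2** *Let $N\ge C$, $B\le N/16$, $B/N\le\tau_0\le1/4$ and $0<\tau\le4\tau_0$. Put $\Lambda=N^2G+NE[\ell\,s^T\phi]$. Then*

$$NF\le C\tau_0N^2G+2NG'+J/N^2, \tag{13}$$

$$\Lambda\le C\Big[(N\sqrt G+\sqrt J)\sqrt{\tau_0NF}+F'+(\sqrt J+\sqrt F)\sqrt{\tau_0NF'}+J/N\Big]. \tag{14}$$

*Proof:* See Appendix A.

These inequalities force $\Phi$ to grow very fast whenever it is much larger than $J$. Lemma 1 rules out such growth.

**Lemma 3** *There is a constant $C_*\ge1$, depending only on $\kappa$, with the following property. If $\tau_0=C_*B/N+B^{-1/2}$ and $C\le B\le cN$, then $\Phi(3\tau_0)\le CJ$.*

*Proof:* By (11), $|NE[\ell\,s^T\phi]|\le C\sqrt{J\Phi}$. Also $F'\le\Phi'/N$ and $G'\le\Phi'/N^2$. Adding (13) and (14) gives

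$$\Phi\le C\Big[J+\sqrt{J\Phi}+\sqrt{\tau_0}\,\Phi+\Phi'/N+\sqrt{\tau_0J\Phi'}+\sqrt{\tau_0\Phi\Phi'/N}\Big].$$

If $\tau_0$ is below a constant depending only on $\kappa$, the terms containing $\Phi$ can be absorbed. We obtain

$$\Phi\le C_1\Big[J+\Phi'/N+\sqrt{\tau_0J\Phi'}\Big]\qquad\text{on }(0,4\tau_0], \tag{15}$$

where $C_1\ge1$ does not depend on $C_*$. Set $C_*=12C_1$. Then restrict the range of $B$ so that $\tau_0$ is as small as required.

Suppose $\Phi(3\tau_0)>3C_1J$. At each point of $[3\tau_0,4\tau_0]$, one of the last two terms in (15), with its factor $C_1$, is at least $\Phi/3$. Hence

$$1\le\frac{3C_1\Phi'}{N\Phi}+\frac{9C_1^2\tau_0J\Phi'}{\Phi^2}.$$

Integrating over this interval and using Lemma 1,

$$\tau_0\le\frac{3C_1}N\ln(CN^5e^{2B})+\frac{9C_1^2\tau_0J}{\Phi(3\tau_0)}.$$

We have $N\tau_0\ge12C_1B+\sqrt N$, and $N$ is large because $C\le B\le cN$. The first term on the right is therefore at most $\tau_0/2$. It follows that $\Phi(3\tau_0)\le18C_1^2J$. □

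### 3.3 The Sharp Constant

*Proof of Theorem 4:* Take $\tau_0$ from Lemma 3, and note that $\tau_0\ge N^{-1/2}$. By the mean value theorem, $\Phi'\le CJ/\tau_0$ at some point of $[2\tau_0,3\tau_0]$. At that point (13) gives

$$NF\le C\big(\tau_0+1/(N\tau_0)\big)J\le C\tau_0J.$$

By monotonicity, $NF\le C\tau_0J$ on all of $[0,2\tau_0]$. Hence $NF'\le CJ$ at some $\tau\in[\tau_0,2\tau_0]$, which we now fix. At this $\tau$, (14) gives $\Lambda\le C\sqrt{\tau_0}J$.

By (10), $G=E[\ell\zeta]$. Therefore

$$\Big(\sigma^2+\frac{N^2}{J_A}\Big)G=E\Big[\ell\Big(\sigma^2\zeta-\frac N{J_A}s^T\phi\Big)\Big]+\frac\Lambda{J_A}.$$

The variables $\zeta$ and $s^T\phi$ are uncorrelated. By (10) and (11), the inner parenthesis has second moment at most $(1+CN^{-1/2})(\sigma^2+N^2/J_A)$. If $\chi^2$ denotes the left side, Cauchy-Schwarz gives $\chi^2\le(1+CN^{-1/2})\chi+C\sqrt{\tau_0}$. Thus

$$G\le\frac{1+C\sqrt{\tau_0}}{\sigma^2+N^2/J_A}. \tag{16}$$

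Let $\tilde U$ be the first $N$ coordinates of $Y/\tau$. It equals $U$ plus independent Gaussian noise of covariance $I/\tau$. Hence

$$\nabla\ln p_m(W)=E[U\lambda\mid W,m]=E[\tilde U\lambda\mid W,m]=E[\tilde U\ell\mid W,m].$$

By Cauchy-Schwarz,

$$|\nabla\ln p_m(W)|^2\le\Big(\frac1\tau+\sup_{|v|=1}E[(v^TU)^2\mid W,m]\Big)E[\ell^2\mid W,m]. \tag{17}$$

Given $(W,m)$, the law of $U$ has density at most $e^B$ relative to $\pi_0$. Under $\pi_0$ the even moments of $v^TU$ are at most the Gaussian ones, so $Ee^{t(v^TU)^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$. Jensen's inequality with $t=2B/(2B+1)$, an argument also used in [4], now gives

$$E[(v^TU)^2\mid W,m]\le\Big(1+\frac1{2B}\Big)\big(2B+\ln(2B+1)\big).$$

Since $1/\tau\le\sqrt B$, the first factor in (17) is at most $2B+C\sqrt B$. Take expectations, apply (16), and use $\sqrt{\tau_0}\le C\delta$. □

## 4 Discussion and Examples

Throughout this section the asymptotic assumptions of Corollary 1 are in force.

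### 4.1 The Price of Partial Updating

Let $R=A=I$. For full-precision SPU-LMS with $P$ subsets, the Gaussian fourth-moment formula gives

$$\xi_{k+1}=\xi_k-\frac1P\Big[2\mu\xi_k-\mu^2\big((N+2)\xi_k+N\sigma^2\big)\Big]+q.$$

With the best $\mu$ at each step, this curve lies between $D_k(1/(NP))$ and $D_k(1/((N+2)P))$. The case $P=1$ is LMS. Comparison with (7) shows that the smallest possible slowdown relative to LMS is $(1+o(1))N/(2\ln K)$.

**Example 1:** Let $M=N/P$ with $P\to\infty$ and $\ln(NT)=o(M)$. In the setting of Theorem 3(a), the leading terms are as follows.

| Algorithm | $\ln K$ | Slowdown achieved | Least slowdown for this $K$ |
|---|---|---|---|
| Sign-data SPU-LMS | $M\ln2$ | $\pi P/2$ | $P/(2\ln2)$ |
| Sign-data Max PU-LMS | $M\ln P$ | $P/(2\ln P)$ | $P/(2\ln P)$ |

The first row uses $a=\sqrt{2/\pi}$ for $L=1$. The second row shows that Max selection is optimal to first order among all filters with the same budget. Its gain of order $\ln P$ comes from the information carried by the addresses of the updated coefficients.

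**Example 2:** Suppose a filter keeps $S$ words of $n_b$ bits between iterations and changes at most $M=N/P$ of them each time. The words need not represent coefficients. Each state has at most $\binom SM2^{n_bM}$ successors, so we may take $\ln K=M(n_b\ln2+\ln(eS/M))$. The slowdown is then at least

$$\frac{(1-o(1))\,P}{2\big(n_b\ln2+\ln(eS/M)\big)}.$$

The slowdown by $P$ found in [8] therefore cannot be reduced by more than a factor of the order of the word and address length. With $n_b=1$, the bound is a limit in terms of the number of memory bits switched per iteration.

Some limit on precision is necessary, since one exact real number can encode a whole snapshot. Independence of the snapshots also matters. On a tapped delay line, two writes per iteration record all the data.

### 4.2 Noiseless Identification

**Example 3:** If $\sigma=q=0$, then $D_k(\beta)=(1-\beta)^k$. Let $\varepsilon\le1/2$ and take $T$ of order $N^2\ln(1/\varepsilon)$. By Theorems 1 and 3(a), the least number of iterations needed to reach $\xi_k\le\varepsilon$ is

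$$(1+o(1))\frac{N^2\ln(1/\varepsilon)}{2\ln K}.$$

Thus every 6.02 dB of excess MSE costs $N^2$ bits of updates. Describing the same improvement of the weights takes only about $N$ bits.

### 4.3 Tracking a Drifting System

**Example 4:** The root of (8) is $(\operatorname{tr}\Theta^{1/3})^3/(2\ln K)$ when $\sigma=0$. When $D\ll\sigma^2$ it is asymptotic to

$$\frac{\sigma\,(\operatorname{tr}\Theta^{1/3})^{3/2}}{\sqrt{2\ln K}}.$$

In algorithm (5), both the update frequency and the step size of mode $i$ are proportional to $\Theta_{ii}^{1/3}$.

For $R=A=I$, the defining equation gives $D_\infty(\beta)\ge\sqrt{\beta'/\beta}\,D_\infty(\beta')$ whenever $\beta\le\beta'$. Every $K$-ary filter therefore has a steady-state excess MSE at least $(1-o(1))\sqrt{N/(2\ln K)}$ times that of optimally tuned LMS. The absence of a steady-state loss shown in [8] for a fixed system cannot carry over to a drifting one, whatever the $K$-ary update rule.

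## 5 Conclusion

We have found, to first order, the best learning speed and the best tracking error of filters with $K$ possible updates and independent real Gaussian inputs, for $\ln(NT)\ll\ln K\ll N$. Under the assumptions of Corollary 1, both are attained by a sign-data partial update LMS algorithm. Unlimited computation and a complete record of past updates give no first-order advantage over it.

The results are asymptotic, and we have not computed the constants $c$ and $C$. We have not treated complex signals, budgets with $\ln K$ comparable to $N$, or drift covariances of unbounded condition number. A budget imposed only on average, as in data-selective updating [17], is also outside the present analysis.

## APPENDICES

## A Proofs of Lemmas 1 and 2

Given $Y=y$, the vector $U$ is independent of $W$ and has the law $\pi_y\propto e^{y^T\Xi-\tau|\Xi|^2/2}\pi_0$. Since $E\Xi=0$, Jensen's inequality bounds the normalizing constant below by $e^{-C\tau N}$. Hence

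$$\pi_y\le e^{y^T\Xi+C\tau N}\pi_0. \tag{18}$$

Put $u_m(w)=\int f_m(U,U^Tw)\,d\pi_y\ge e^{-B}$. Given $Y=y$, the pair $(W,m)$ has density $\rho u_m$. Given $(W,m)$ as well, $U$ has the law $f_m\pi_y/u_m$.

*Proof of Lemma 1:* The argument is a chain of estimates for tensor moments, modeled on those used in tensor tomography [14]. Fix $y$ and $m$. Write $\theta=U/\sqrt N$, and let $f$ and $\dot f$ denote $f_m$ and $\partial_tf_m$ at $(U,U^Tw)$. Define

$$\Psi_j(w)=\int\theta^{\otimes j}f\,d\pi_y,\qquad\dot\Psi_j(w)=\int\theta^{\otimes j}\dot f\,d\pi_y,\qquad\nu_j^2=\int\rho\,|\dot\Psi_j|^2\,dw.$$

Let primes denote a second, independent copy of $U$. Put $\alpha=\theta^T\theta'$ and $\omega_j=\iint|\alpha|^j\,d\pi_y\,d\pi_y$. Then

$$|\Psi_j|^2\le\omega_j,\qquad \nu_j^2=\int\rho\iint\alpha^j\dot f\dot f'\,d\pi_y\,d\pi_y\,dw.$$

Since $\dot f$ is bounded and $|\alpha|<1$ almost surely, $\nu_j\to0$.

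Consider the direction $v=\theta-\alpha\theta'$. As a function of $w$, $\dot f'$ is constant along $v$, while $v^T\nabla f=\sqrt N(1-\alpha^2)\dot f$. Integration by parts gives

$$\sqrt N(1-\alpha^2)\int\rho\,\dot f\dot f'\,dw=-\int\rho\,(s^T\theta-\alpha\,s^T\theta')f\dot f'\,dw.$$

Multiply by $\alpha^j$ and integrate over both copies:

$$\sqrt N(\nu_j^2-\nu_{j+2}^2)=-\int\rho\,\Big[\langle\Psi_{j+1},\dot\Psi_j\otimes s\rangle-\langle\Psi_{j+1}\otimes s,\dot\Psi_{j+2}\rangle\Big]dw\le\sqrt{J\omega_{j+1}}\,(\nu_j+\nu_{j+2}).$$

Thus $\nu_j\le\nu_{j+2}+\sqrt{J\omega_{j+1}/N}$. Summing the chain,

$$\nu_0,\ \nu_1\le\sqrt{J/N}\sum_{j\ge1}\sqrt{\omega_j}. \tag{19}$$

If one copy has the law $\pi_0$, then

$$E\alpha^{2i}=\prod_{l=0}^{i-1}\Big(1-\frac{N-1}{N+2l}\Big)\le(1+2i/N)^{-(N-1)/2}.$$

It follows that $E|\alpha|^j\le(N/j)^{(N-1)/2}$ for all $j\ge1$. By (18), $\omega_j\le e^{C\sqrt N|y|+CN}(N/j)^{(N-1)/2}$. Because $\omega_j\le1$ and $N\ge9$,

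$$\omega_j\le\omega_j^{8/(N-1)}\le Ce^{C|y|/\sqrt N}(N/j)^4.$$

The sum in (19) is therefore at most $CN^2e^{C|y|/\sqrt N}$.

Finally, $\ell=\dot\Psi_0/u_m$ and $g=\sqrt N\dot\Psi_1/u_m$. There are at most $e^B$ symbols, and $u_m\ge e^{-B}$. Hence the conditional expectation in the lemma is at most $e^{2B}N^2\max_m(\nu_0^2+\nu_1^2)$, which gives the first claim. The second follows because $Ee^{C|Y|/\sqrt N}$ is bounded for $\tau\le1$. □

*Proof of Lemma 2:* Let $\mathcal E=\{|Y|^2\le C_0N\tau\}$. By (11) and the chi-square tail bound, $C_0$ can be chosen so that $\Pr(\mathcal E^c)\le e^{-N/2}$. Lemma 1 and Cauchy-Schwarz give

$$E[N^2\ell^2+N|g|^2;\ \mathcal E^c]\le CN^5e^{2B-N/4}J\le J/N^2. \tag{20}$$

Given $(W,m,Y)$, the law of $U$ is at most $e^B\pi_Y$. By Jensen's inequality, (18) and (11), for every $v$,

$$v^TE_\tau\Xi\le B+C\tau N+C|Y+v|^2.$$

Taking $v$ to be a small constant multiple of $E_\tau\Xi$ gives $|E_\tau\Xi|^2\le C(B+\tau N+|Y|^2)$. Hence

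$$|E_\tau U|^2+|b|^2\le C\tau_0N\qquad\text{on }\mathcal E. \tag{21}$$

Now $g=\ell\,E_\tau U+\operatorname{cov}_\tau(U,\lambda)$, and $E|\operatorname{cov}_\tau(U,\lambda)|^2\le G'$ by (12). Together with (20) and (21), this proves (13).

For (14), fix $y$ and $m$, and regard $b$ as a vector field in $w$. It is smooth with bounded derivatives. Let $H$ be its Jacobian. Direct differentiation gives

$$\nabla\ln u_m=g,\qquad H=\operatorname{cov}_\tau(\phi,U\lambda),\qquad\operatorname{tr}H=N\ell-g^Tb,$$

where the last equality uses $U^T\phi=N$. By (12), $E|H|^2\le F'$.

Every smooth vector field satisfies the classical identity

$$\operatorname{div}\big(b\operatorname{tr}H-Hb\big)=(\operatorname{tr}H)^2-\operatorname{tr}(H^2).$$

Integrate it against $\rho u_m$, whose score is $s+g$, and sum over $m$. Since $\operatorname{tr}H+(s+g)^Tb=N\ell+s^Tb$, we get

$$E\big[N\ell(N\ell+s^Tb)\mid Y\big]=E\big[(N\ell+s^Tb)\,g^Tb+\operatorname{tr}(H^2)+(s+g)^THb\mid Y\big]. \tag{22}$$

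The expectation of the left side is $\Lambda$. Also $E(s^Tb)^2\le E(s^T\phi)^2\le CJ$. By (20), the event $\mathcal E^c$ contributes at most $CJ/N$ to $\Lambda$. On $\mathcal E$, use the right side of (22). Bound $|b|$ by (21), use $\operatorname{tr}(H^2)\le|H|^2$, and apply Cauchy-Schwarz to the other two terms. This gives (14). □

## B Proofs of Theorems 1 and 2

We follow the Fisher information of the posterior through time, as in the recursive Cramér-Rao bound of [16]. By conditioning, we may fix the seed. For Theorem 2 we also condition on $W_{opt,k_0}$ and $m_0,\dots,m_{k_0}$ and shift time. Then $k_0=0$, and $W_{opt,1}$ is Gaussian with covariance $\Theta$. We assume $\sigma>0$ until the last step.

**A modified filter.** Let $\eta=1/(NT)$. At each remaining iteration, replace the chosen symbol by a uniform one with probability $\eta$. Every symbol then has conditional probability at least $\eta/K=e^{-B}$. Consider the joint law of the weight path and the record. Over at most $T$ iterations, the modified law is at least $(1-\eta)^T\ge1-1/N$ times the original law. Below, $\tilde E$ refers to the modified filter.

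Let $s_k$ be the score of the conditional density of $W_{opt,k}$ given the record before iteration $k$. This density is obtained from a Gaussian by Gaussian convolutions and by multiplication with smooth functions $p_m\ge e^{-B}$ that have bounded derivatives. It is therefore positive and Schwartz, with finite Fisher information. Put

$$\mathcal J_k=\tilde E|As_k|^2/N^2.$$

**From information to error.** We have $\operatorname{div}(AV/|V|^2)\ge(N-2\kappa)/|V|^2$. Given the record, $W_k$ is fixed. Integration by parts and Cauchy-Schwarz therefore give Hardy's inequality in the form

$$(N-2\kappa)\tilde E|V_k|^{-2}\le\big(\tilde E|As_k|^2\big)^{1/2}\big(\tilde E|V_k|^{-2}\big)^{1/2}.$$

For the original filter it follows that

$$\frac1{\xi_k}\le E|V_k|^{-2}\le\frac{\mathcal J_k}{(1-1/N)(1-2\kappa/N)^2}. \tag{23}$$

**The update.** After $m_k$ is appended, the score becomes $s_k^+=s_k+\nabla\ln p_{m_k}$. The added term has mean zero given the weights and the past record. Apply Theorem 4 conditionally on that record. Since $x\mapsto x/(1+\sigma^2x)$ is concave,

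$$\tilde E|s_k^+|^2\le\tilde E|s_k|^2+\beta_+N^2\frac{\mathcal J_k}{1+\sigma^2\mathcal J_k}. \tag{24}$$

**The drift.** Let $q>0$, write $z=z_{k+1}$, and let $\mathcal F$ be generated by $W_{opt,k+1}$ and the record including $m_k$. Differentiating the convolution in two ways gives Blachman's identities [5]:

$$s_{k+1}=\tilde E[s_k^+\mid\mathcal F]=-\Theta^{-1}\tilde E[z\mid\mathcal F]. \tag{25}$$

*Proof of Theorem 1:* Here $A=I$, $\kappa=1$ and $\mathcal J_0=1$. Put $\mathcal J_k^+=\tilde E|s_k^+|^2/N^2$ and $D=1/\mathcal J_k$. By (24),

$$\frac1{\mathcal J_k^+}\ge\frac D{1+\beta_+D/(D+\sigma^2)}\ge D-\frac{\beta_+D^2}{D+\sigma^2}.$$

If $q>0$, a convex combination of the two identities in (25) gives

$$\mathcal J_{k+1}\le t^2\mathcal J_k^++(1-t)^2/q\qquad(0\le t\le1).$$

Optimizing over $t$ yields $1/\mathcal J_{k+1}\ge1/\mathcal J_k^++q$. This is also true for $q=0$. The map in (3) is increasing, so $1/\mathcal J_k\ge D_k(\beta_+)$ by induction. Now apply (23). □

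*Proof of Theorem 2:* Let $\mathbf J=\tilde E[s_{k+1}s_{k+1}^T]$. By (25) and the independence of $z$ from $s_k^+$,

$$\tilde E\big[(s_k^+-s_{k+1})(\Theta^{-1/2}z)^T\big]=\mathbf J\Theta^{1/2}.$$

The entries of $\Theta^{-1/2}z$ are orthonormal. By (25) and Bessel's inequality,

$$\tilde E|s_k^+|^2-\tilde E|s_{k+1}|^2=\tilde E|s_k^+-s_{k+1}|^2\ge|\mathbf J\Theta^{1/2}|^2.$$

Moreover $N^2\mathcal J_{k+1}=\langle\mathbf J\Theta^{1/2},A^2\Theta^{-1/2}\rangle$, and $|A^2\Theta^{-1/2}|^2=N^2/q$ by (2). Thus $|\mathbf J\Theta^{1/2}|^2\ge qN^2\mathcal J_{k+1}^2$. With (24),

$$\tilde E|s_{k+1}|^2+qN^2\mathcal J_{k+1}^2\le\tilde E|s_k|^2+\beta_+N^2\frac{\mathcal J_k}{1+\sigma^2\mathcal J_k}. \tag{26}$$

At the start, both $\tilde E|s_1|^2$ and $qN^2\mathcal J_1^2$ are at most $\operatorname{tr}\Theta^{-1}\le\kappa^3N^2/q$. Define $\bar D$ by $1/\bar D=\frac1T\sum_{k=1}^T\mathcal J_k$. Sum (26) over $1\le k<T$ and apply Jensen's inequality to both sides. This gives

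$$q\le\frac{2\kappa^3\bar D^2}{qT}+\frac{\beta_+\bar D^2}{\bar D+\sigma^2}.$$

Write $D_\infty=D_\infty(\beta_+)$, and suppose $\bar D=(1-t)D_\infty$ with $t>0$. The last term is then at most $(1-t)q$, so

$$t\le\frac{2\kappa^3(D_\infty/q)^2}T. \tag{27}$$

Since $\beta_+\ge N^{-2}$, the defining quadratic gives $(D_\infty/q)^2\le2N^4(1+\sigma^2/q)$. Hence $t\le4\kappa^3/N$. Average (23) over $k$ and use the inequality between the arithmetic and harmonic means. □

**The case $\sigma=0$.** Run the same filter with noise variance $\sigma^2\downarrow0$. For each $X\ne0$, the Gaussian smoothing of $f_m^0(X,\cdot)$ converges at all of its Lebesgue points. By Fubini's theorem, $p_m(w)$ converges to its noiseless value for almost every $w$. Each $W_{opt,k}$ in the argument has a density. The conditional probability of every record given the weight path therefore converges almost surely.

By Fatou's lemma, the upper bounds just proved for $E|V_k|^{-2}$, and for its time average, pass to the limit. Here we use that $D_k$, $D_\infty$ and the right side of (27) are continuous in $\sigma$. This completes both proofs.

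## C Proof of Theorem 3

Put $\gamma=Ma/N$ and $\beta_0=\gamma^2/M$. Since $\sqrt{2/\pi}\le a\le\sqrt{N/M}$, we have $1/(2N^2)\le\beta_0\le1/N$. Sign symmetry and exchangeability among the candidates give

$$E[h_kX_k^T]=\gamma A,\qquad|h_k|^2=M. \tag{28}$$

Let the design value $D$ be $D_k(\beta_-)$ in case (a) and $D_\infty(\beta_-)$ in case (b). Use the step size

$$\mu_k=\frac{\gamma D}{M(D+\sigma^2)},$$

which satisfies $\mu_k\sqrt M\le1$.

The quantizer has the levels $0$ and $\pm e_{min}(1+1/N)^j$, $j\ge0$, up to a largest level $e_{max}$. It clips $e_k$ to this range and rounds at random, without bias, to a neighboring level. Then

$$|E[\hat e\mid e]-e|\le\frac{e^2}{e_{max}},\qquad E[\hat e^2\mid e]\le(1+N^{-2})e^2+e_{min}^2,\qquad|\hat e|\le2|e|+e_{min}. \tag{29}$$

Let $\varsigma^2=1$ in case (a) and $\varsigma^2=\kappa^3qT$ in case (b). This number bounds $\sigma^2$, $\operatorname{tr}\Theta$ and $E|V_0|^2$. We will take $e_{min}\le\varsigma$. The error obeys

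$$V_{k+1}=V_k-\mu_k\hat e_kAh_k+z_{k+1}.$$

By (29) and Minkowski's inequality, $(E|V_k|^3)^{1/3}\le C^{k+1}\varsigma$, whatever the value of $e_{max}$.

Put $\mathcal L_k=E|A^{-1}V_k|^2$, and note that $\operatorname{tr}(A^{-2}\Theta)=q$. Expand the square and use (28) and (29). For $k\le T$,

$$\mathcal L_{k+1}\le\mathcal L_k-2\mu_k\gamma\xi_k+\mu_k^2M(1+N^{-2})(\xi_k+\sigma^2)+q+e_{min}^2+\frac{C^T\varsigma^3}{e_{max}}. \tag{30}$$

We make the last two terms together at most $\beta_0D^2/(2N(D+\sigma^2))$. In case (a), $D\ge2^{-T}$, so this target is at least $4^{-T}/(8N^3)$. In case (b) it is at least $q/(2N)$. In both cases it can be met with $\ln(e_{max}/e_{min})\le C(T+\ln N)$, and hence with at most $CN^2T$ levels. Given the seed, an update is specified by the selected indices, their signs and the level. This proves the bound on $K$.

Put $\alpha_k=2\mu_k\gamma-\mu_k^2M(1+N^{-2})$. Then $0<\alpha_k\le2\beta_0\le1$. Substituting the step size in (30) and using $N^{-2}+1/(2N)\le1/N$,

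$$\mathcal L_{k+1}\le\mathcal L_k-\alpha_k(\xi_k-D)-\frac{\beta_-D^2}{D+\sigma^2}+q. \tag{31}$$

In case (a), $\mathcal L_k=\xi_k$, and (31) reads

$$\xi_{k+1}-D_{k+1}(\beta_-)\le(1-\alpha_k)\big(\xi_k-D_k(\beta_-)\big).$$

The claim follows from $\xi_0=1$.

In case (b), the last two terms of (31) cancel, $\alpha_k$ is constant, and $\mathcal L_0=0$. Summing over $0\le k\le T$ gives $\sum_{k=0}^T\xi_k\le(T+1)D_\infty(\beta_-)$. □
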